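\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\limn}{\lim\limits_{n\to\infty}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Exact conditions and rates for the asymptotic regularity of the Tikhonov-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine all parameter sequences for which the Tikhonov-Mann iteration is $T$-asymptotically regular for every nonexpansive mapping $T$ with fixed points in every normed space. The criterion is explicit, comes with uniform rates, and is decided by a single mapping, the shift on $\ell^1$. It also holds in $W$-hyperbolic spaces when the relaxation parameters stay away from $0$. In particular, the bounded variation of the relaxation parameters, assumed by Bo\c t, Csetnek and Meier and by Cheval and Leu\c stean, is not needed. For the usual Tikhonov parameters we obtain quadratic rates for arbitrary relaxation parameters bounded away from $0$, and we show that this order is optimal.\\

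\noindent {\em Keywords:} Mann iteration; Halpern iteration; Tikhonov regularization; Rates of asymptotic regularity; $W$-hyperbolic spaces.\\

\noindent {\it Mathematics Subject Classification 2020}: 47J25, 47H09.
\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a normed space or, more generally, of a $W$-hyperbolic space, and let $T:C\to C$ be a nonexpansive mapping whose set $Fix(T)$ of fixed points is nonempty. Given $x_0,u\in C$ and sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$, the \emph{Tikhonov-Mann iteration} of Cheval and Leu\c stean \cite{CL} is
\begin{equation}\label{TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n.
\end{equation}
For $\beta_n=1$ this is the Mann iteration, while for $\lambda_n=1$ the sequence $(u_n)$ is the Halpern iteration. The case $u=0$ in a Hilbert space was studied by Yao, Zhou and Liou \cite{YZL} and by Bo\c t, Csetnek and Meier \cite{BCM}. One calls $(x_n)$ \emph{asymptotically regular} if $d(x_n,x_{n+1})\to0$, and \emph{$T$-asymptotically regular} if $d(x_n,Tx_n)\to0$.

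The usual hypotheses on the parameters, numbered as in \cite{CL}, are
\begin{align*}
(C1)\quad&\sum_{n=0}^\infty(1-\beta_n)=\infty,&(C2)\quad&\prod_{n=0}^\infty\beta_n=0,\\
(C3)\quad&\sum_{n=0}^\infty|\beta_{n+1}-\beta_n|<\infty,&(C4)\quad&\sum_{n=0}^\infty|\lambda_{n+1}-\lambda_n|<\infty,\\
(C5)\quad&\limn\beta_n=1,&(C6)\quad&\liminf_{n\to\infty}\lambda_n>0.
\end{align*}
Extending Hilbert space results of \cite{BCM} and of Dinis and Pinto \cite{DP}, Cheval and Leu\c stean proved the following theorem, with explicit uniform rates.

\begin{theorem}[{\cite[Theorems 4.1, 4.2]{CL}}]\label{thm-CL}
Suppose that (C1) holds, or that (C2) holds and all $\beta_n$ are positive. Under (C3) and (C4), $(x_n)$ is asymptotically regular. Under (C3)--(C6), it is also $T$-asymptotically regular.
\end{theorem}

For constant $\lambda_n$ and $\beta_n=1-\frac1{n+1}$ their rates are quadratic. Cheval, Kohlenbach and Leu\c stean \cite{CKL} then obtained linear rates for constant $\lambda_n$ and $\beta_n=1-\frac2n$, using a lemma of Sabach and Shtern \cite{SS}. The analysis has since been carried over to related iterations \cite{LP,Che,DL}, again with hypotheses of the type (C3), (C4).

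In this paper we replace these sufficient conditions by necessary and sufficient ones. Under (C6) our criterion reads as follows.

\begin{theorem}\label{thm-intro}
Assume (C6) and put $w_n=(1-\beta_n)+\lambda_n(1-\lambda_n)$. Then $(x_n)$ is $T$-asymptotically regular for all $W$-hyperbolic spaces and all $C,T,u,x_0$ if and only if
\begin{equation}\label{criterion}
\limn\beta_n=1,\qquad\sum_{n=0}^\infty w_n=\infty,\qquad
\lim_{m\to\infty}\,\sup_{n\ge m}\frac{\sum_{i=m}^n|\beta_{i+1}-\beta_i|}{1+\sum_{i=m}^nw_i}=0.
\end{equation}
\end{theorem}

Thus, in the second assertion of Theorem~\ref{thm-CL}, (C4) can be deleted and both (C1) and (C3) can be weakened. Theorem~\ref{thm-intro} is a consequence of our main results, which are of three kinds:
\begin{enumerate}
\item a bound on $d(x_n,Tx_n)$ in $W$-hyperbolic spaces that needs no hypothesis on the parameters (Theorem~\ref{thm-bound});
\item a characterization of $T$-asymptotic regularity which, in normed spaces, covers \emph{all} sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$, together with uniform rates (Theorems~\ref{thm-char} and \ref{thm-rate});
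\item quadratic rates for $\beta_n=1-\frac1{n+1}$ and arbitrary $(\lambda_n)$ bounded away from $0$ (Corollary~\ref{cor-quadratic}). In this generality no choice of $(\beta_n)$ gives a better order (Proposition~\ref{prop-lower}).
\end{enumerate}
The proofs in \cite{CL,CKL} compare consecutive iterates, which is how (C4) enters. We compare all pairs of iterates, building on the random walk method introduced by Cominetti, Soto and Vaisman \cite{CSV} for the Mann iteration and extended to inexact iterations by Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}.

\section{$W$-hyperbolic spaces}

Let $(X,d)$ be a metric space and $W:X\times X\times[0,1]\to X$. We write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$. Following Kohlenbach \cite{Koh}, $(X,d,W)$ is a \emph{$W$-hyperbolic space} if, for all $x,y,z,w\in X$ and $\lambda,\mu\in[0,1]$,
$$
\begin{array}{ll}
\text{(W1)}&d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
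\text{(W2)}&d(W(x,y,\lambda),W(x,y,\mu))=|\lambda-\mu|\,d(x,y),\\[1mm]
\text{(W3)}&W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)}&d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w).
\end{array}
$$
Examples are normed spaces, always taken with their usual convex combinations, Busemann spaces and CAT(0) spaces. A nonempty set $C\subseteq X$ is \emph{convex} if $W(C\times C\times[0,1])\subseteq C$.

\begin{lemma}[{\cite[Lemma 2.1]{CL}}]\label{lem-W}
For all $x,y,z\in X$ and $\lambda,\mu\in[0,1]$:
\begin{enumerate}
\item $d(x,W(x,y,\lambda))=\lambda d(x,y)$ and $d(y,W(x,y,\lambda))=(1-\lambda)d(x,y)$.
\item $d(W(x,y,\lambda),W(x,z,\mu))\le\lambda d(y,z)+|\lambda-\mu|\,d(x,z)$.
\end{enumerate}
\end{lemma}

\section{The Tikhonov-Mann iteration}\label{sec-TM}

From now on $X$ is a $W$-hyperbolic space, $C\subseteq X$ is convex, $T:C\to C$ is nonexpansive, $p\in Fix(T)$, and $(x_n)$ is given by \eqref{TM}. We put
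$$M=\max\{d(x_0,p),d(u,p)\},\qquad D=2M,\qquad\alpha_n=1-\beta_n.$$
The set $\{x\in C\mid d(x,p)\le M\}$ is convex by (W1), is invariant under $T$, and contains $u$ and $x_0$. Replacing $C$ by this set, \emph{we assume that $C$ has diameter at most $D$}. This is the only use of the fixed point.

For $x\in C$ and $\beta,\lambda\in[0,1]$ let
$$P_\beta x=(1-\beta)u+\beta x,\qquad T_\lambda x=(1-\lambda)x+\lambda Tx,\qquad R(x)=d(x,Tx).$$
Then $P_1$ is the identity and $x_{n+1}=T_{\lambda_n}P_{\beta_n}x_n$.

\begin{lemma}\label{lem-basic}
Let $x,y\in C$, $\beta,\beta',\lambda\in[0,1]$ and $n\in\N$.
\begin{enumerate}
\item $P_\beta$ and $T_\lambda$ are nonexpansive, and $d(P_\beta x,P_{\beta'}x)\le D|\beta-\beta'|$.
\item $|R(x)-R(y)|\le2d(x,y)$ and $R(x_{n+1})\le R(x_n)+2D\alpha_n$.
\item $|d(x_n,x_{n+1})-\lambda_nR(x_n)|\le D\alpha_n$.
\item If $X$ is a normed space, then $P_\beta P_{\beta'}=P_{\beta\beta'}$ and
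$$\|T_\lambda P_\beta x-P_\beta T_\lambda x\|\le2D\lambda(1-\beta).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) follows from (W4) and (W2).

(ii) The first inequality is clear. By Lemma~\ref{lem-W}(i),
$$R(T_\lambda x)\le d(T_\lambda x,Tx)+d(x,T_\lambda x)=R(x).$$
Hence $R(x_{n+1})\le R(u_n)\le R(x_n)+2D\alpha_n$.

(iii) We have $d(x_n,T_{\lambda_n}x_n)=\lambda_nR(x_n)$ and $d(x_{n+1},T_{\lambda_n}x_n)\le d(u_n,x_n)\le D\alpha_n$.

(iv) The identity is immediate. As $P_\beta$ is affine, the difference to be estimated equals $\lambda(TP_\beta x-P_\beta Tx)$. Both $TP_\beta x$ and $P_\beta Tx$ lie within $D(1-\beta)$ of $Tx$.
\end{proof}

We shall use an auxiliary sequence $(a_n)$ in $[0,1]$, which can be chosen freely. We associate with it
\begin{equation}\label{def-ybc}
y_n=P_{1-a_n}x_n,\qquad b_n=|a_{n+1}-a_n|,\qquad c_n=(1-\lambda_n)\alpha_n+\lambda_n|\alpha_n-a_n|,
\end{equation}
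and we write $b_{i,j}=\sum_{l=i}^{j-1}b_l$. Empty sums are $0$ and empty products are $1$.

\begin{proposition}\label{prop-rec}
For all $i\le j$,
\begin{align}
d(x_i,x_{j+1})&\le(1-\lambda_j)d(x_i,x_j)+\lambda_jd(x_i,Ty_j)+Dc_j,\label{R1}\\
d(x_{i+1},Ty_j)&\le\beta_i\big((1-\lambda_i)d(x_i,Ty_j)+\lambda_id(x_i,x_j)\big)+D(c_i+\lambda_ib_{i,j}).\label{R2}
\end{align}
\end{proposition}
\begin{proof}
By (W1), $d(x_i,x_{j+1})\le(1-\lambda_j)d(x_i,u_j)+\lambda_jd(x_i,Tu_j)$. Since $d(u_j,x_j)\le D\alpha_j$ and $d(Tu_j,Ty_j)\le D|\alpha_j-a_j|$, we get \eqref{R1}.

Similarly, $d(x_{i+1},Ty_j)\le(1-\lambda_i)d(u_i,Ty_j)+\lambda_id(u_i,y_j)$. Here
\begin{align*}
d(u_i,Ty_j)&\le\beta_id(x_i,Ty_j)+D\alpha_i&&\text{by (W1)},\\
d(u_i,y_j)&\le\beta_id(x_i,x_j)+D|\alpha_i-a_j|&&\text{by Lemma~\ref{lem-W}(ii)}.
\end{align*}
As $|\alpha_i-a_j|\le|\alpha_i-a_i|+b_{i,j}$, \eqref{R2} follows.
\end{proof}

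\section{Main theorems}\label{sec-main}

We use the quantitative terminology of \cite{CL}. Let $(s_n)$ be a sequence of nonnegative reals. A function $\varphi:\N\to\N$ is a \emph{rate of convergence} of $(s_n)$ to $0$ if $s_n\le\frac1{k+1}$ for all $k$ and all $n\ge\varphi(k)$. It is a \emph{Cauchy modulus} of $\sum s_n$ if $\sum_{n>\varphi(k)}s_n\le\frac1{k+1}$ for all $k$, and a \emph{rate of divergence} of $\sum s_n$ if $\sum_{n=0}^{\varphi(k)}s_n\ge k$ for all $k$. \emph{Rates of asymptotic regularity} and of \emph{$T$-asymptotic regularity} are rates of convergence to $0$ of $(d(x_n,x_{n+1}))$ and $(d(x_n,Tx_n))$, respectively.

Throughout, $K\in\N^*$ satisfies $K\ge M$. For $m\le n$ and $t>0$ let
$$B_{m,n}=\prod_{i=m}^{n-1}\beta_i,\qquad V_{m,n}=\sum_{i=m}^{n-1}\lambda_i(1-\lambda_i),\qquad\rho(t)=\min\Big\{1,\frac1{\sqrt{\pi t}}\Big\},$$
and put $\rho(0)=1$. All our rates come from the following estimate.

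\begin{theorem}\label{thm-bound}
Let $(\lambda_n)$, $(\beta_n)$, $(a_n)$ be arbitrary sequences in $[0,1]$, and let $b_n,c_n$ be given by \eqref{def-ybc}. For all $m\le n$,
$$d(x_n,Tx_n)\le D\Big(a_n+B_{m,n}\,\rho(V_{m,n})+\sum_{i=m}^{n-1}B_{i+1,n}\big(b_i+2c_i\,\rho(V_{i+1,n})\big)\Big).$$
\end{theorem}

To state a criterion that allows small values of $\lambda_n$, we group the indices into blocks. Let $n_0<n_1<\dots$ be natural numbers and put
$$n_j'=n_{j+1}-1,\qquad I_j=\{n_j,\dots,n_j'\},\qquad\ell_j=\sum_{i=n_j}^{n_j'-1}\lambda_i.$$
For $\Lambda\in\N^*$, we call $(n_j)$ a \emph{$\Lambda$-partition} if
$$\ell_j\le\frac12\quad\text{and}\quad\ell_j+\lambda_{n_j'}\ge\frac1\Lambda\qquad\text{for all }j\in\N.$$
A \emph{partition} is a $\Lambda$-partition for some $\Lambda$. Partitions exist exactly when $\sum\lambda_n=\infty$: in that case we get a $2$-partition by closing each block as soon as the sum of its $\lambda_i$ reaches $\frac12$. Given a partition, let
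\begin{align*}
A_j&=1-B_{n_j,n_{j+1}},&\omega_j&=A_j+V_{n_j,n_{j+1}},\\
\Delta_{r,q}&=\sum_{j=r}^{q-1}|A_{j+1}-A_j|,&\Omega_{r,q}&=\sum_{j=r}^{q-1}\omega_j.
\end{align*}
Our conditions are
$$(D1)\ \ \lim_{j\to\infty}A_j=0,\qquad(D2)\ \ \sum_{j=0}^\infty\omega_j=\infty,\qquad(D3)\ \ \lim_{r\to\infty}\sup_{q\ge r}\frac{\Delta_{r,q}}{1+\Omega_{r,q}}=0.$$
Let $(e_s)_{s\in\Z}$ be the unit vectors of $\ell^1(\Z)$ and let $S$ be the shift, $Se_s=e_{s+1}$. It is a linear isometry with $Fix(S)=\{0\}$.

\begin{theorem}\label{thm-char}
For arbitrary sequences $(\lambda_n)$, $(\beta_n)$ in $[0,1]$ the following are equivalent:
\begin{enumerate}
\item $(x_n)$ is $T$-asymptotically regular for all normed spaces $X$ and all $C,T,u,x_0$.
\item $(x_n)$ is $T$-asymptotically regular for $X=\ell^1(\Z)$, $T=S$ and $u=x_0=e_0$.
\item $\sum\lambda_n=\infty$, and every partition satisfies (D1)--(D3).
\item Some partition satisfies (D1)--(D3).
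\end{enumerate}
If (C6) holds, or if $1-\beta_n=o(\lambda_n)$, they are also equivalent to:
\begin{enumerate}
\item[(v)] $(x_n)$ is $T$-asymptotically regular for all $W$-hyperbolic spaces $X$ and all $C,T,u,x_0$.
\end{enumerate}
\end{theorem}

If $\lambda_n\ge\frac1\Lambda$ for $n\ge N_\Lambda$, then $n_j=N_\Lambda+j$ is a $\Lambda$-partition whose blocks are singletons. For it, $A_j=\alpha_{n_j}$ and $\omega_j=w_{n_j}$, so (D1)--(D3) become \eqref{criterion}. Hence Theorem~\ref{thm-intro} is a special case of Theorem~\ref{thm-char}.

For the quantitative version, fix a $\Lambda$-partition and functions $\gamma,\theta:\N\to\N$, and consider:\\[2mm]
\begin{tabular}{ll}
$(D1_q)$&$A_r\le\frac1{k+1}$ for all $k$ and all $r\ge\gamma(k)$;\\[2mm]
$(D2_q)$&$\sum\omega_j$ has rate of divergence $\theta$;\\[2mm]
$(D3_q)$&$\Delta_{r,q}\le\frac1{k+1}(1+\Omega_{r,q})$ for all $k$ and all $q\ge r\ge\gamma(k)$;\\[2mm]
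$(D4_q)$&$\sum_{i=n_r}^{n_r'-1}\alpha_i\le\frac1{k+1}\,\ell_r$ for all $k$ and all $r\ge\gamma(k)$.
\end{tabular}\\[2mm]
The last condition holds trivially when the blocks are singletons.

\begin{theorem}\label{thm-rate}
Assume $(D1_q)$, $(D2_q)$, $(D3_q)$. If $X$ is not a normed space, assume also $(D4_q)$. Let $\chi(k)=\gamma\big(704\Lambda K^3(k+1)^3-1\big)$. Then
$$\Phi(k)=n_{\Theta(k)},\qquad\text{where}\quad\Theta(k)=\theta\big(2\chi(k)+8K^2(k+1)^2\big)+1,$$
is both a rate of asymptotic regularity and a rate of $T$-asymptotic regularity for $(x_n)$.
\end{theorem}

These theorems are proved in Section~\ref{sec-proofs}. As in \cite{CL}, the space, the mapping and the points $u,x_0$ enter the rate only through $K$. Our first consequence is a rate in terms of the data of \cite[Theorem 4.1]{CL} which does not involve (C4).

\begin{corollary}\label{cor-noC4}
Let $\sigma_1$ be a rate of divergence of $\sum(1-\beta_n)$, $\sigma_3$ a Cauchy modulus of $\sum|\beta_{n+1}-\beta_n|$, and $\sigma_5$ a rate of convergence of $(1-\beta_n)$ to $0$. Suppose that $\lambda_n\ge\frac1\Lambda$ for $n\ge N_\Lambda$, where $\Lambda\in\N^*$. Define $\chi$ as in Theorem~\ref{thm-rate}, with $\gamma(k)=\max\{\sigma_3(k)+1,\sigma_5(k)\}$. Then
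$$\Phi(k)=N_\Lambda+\sigma_1\big(N_\Lambda+2\chi(k)+8K^2(k+1)^2\big)+1$$
is a rate of asymptotic regularity and of $T$-asymptotic regularity for $(x_n)$.
\end{corollary}
\begin{proof}
Take $n_j=N_\Lambda+j$. Then $(D1_q)$, $(D3_q)$, $(D4_q)$ hold with $\gamma$. Since $\omega_j\ge\alpha_{N_\Lambda+j}$ and $\sum_{i<N_\Lambda}\alpha_i\le N_\Lambda$, $(D2_q)$ holds with $\theta(k)=\sigma_1(N_\Lambda+k)$.
\end{proof}

For concrete $(\beta_n)$ it is better to apply Theorem~\ref{thm-bound} directly.

\begin{corollary}\label{cor-quadratic}
Let $\Lambda\in\N^*$, let $(\lambda_n)$ be any sequence in $[\frac1\Lambda,1]$, and put $E_n=\sum_{i=0}^{n-1}(1-\lambda_i)$.
\begin{enumerate}
\item If $\beta_n=1-\frac1{n+1}$, then for $n\ge1$
$$d(x_n,Tx_n)\le\frac{2M}n\Big(3+\ln(n+1)+4\sqrt{\Lambda E_n/\pi}\Big).$$
Moreover,
\begin{equation}\label{Phi0}
\Phi_0(k)=49\Lambda K^2(k+1)^2
\end{equation}
is a rate of asymptotic regularity and of $T$-asymptotic regularity for $(x_n)$.
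\item If $\beta_n=1-\frac2{n+2}$, then for $n\ge1$
$$d(x_n,Tx_n)\le\frac{16M}{n+1}\Big(1+\sqrt{\Lambda E_n/\pi}\Big).$$
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $n\ge1$. Let $t_i=\sum_{l=i}^{n-1}(1-\lambda_l)$ and $\varphi(t)=\rho(t/\Lambda)$. Since $V_{i+1,n}\ge t_{i+1}/\Lambda$, $0\le t_i-t_{i+1}\le1$ and $\varphi$ is nonincreasing,
$$(1-\lambda_i)\rho(V_{i+1,n})\le(t_i-t_{i+1})\varphi(t_{i+1})\le\int_{t_{i+1}}^{t_i}\varphi(t)\,dt+\varphi(t_{i+1})-\varphi(t_i).$$
Summing over $i$ gives
\begin{equation}\label{sum-rho}
\sum_{i=0}^{n-1}(1-\lambda_i)\rho(V_{i+1,n})\le1+2\sqrt{\Lambda E_n/\pi}.
\end{equation}
We use Theorem~\ref{thm-bound} with $m=0$ and $a_i=\alpha_i$. Then $c_i=(1-\lambda_i)\alpha_i$, and $B_{0,n}=0$ in both cases.

(i) Here $B_{i+1,n}=\frac{i+1}n$, so $B_{i+1,n}b_i=\frac1{n(i+2)}$ and $B_{i+1,n}\alpha_i=\frac1n$. Together with $a_n\le\frac1n$ and \eqref{sum-rho}, this gives the estimate. For $n\ge49$ we have $4+\ln(n+1)\le1.2\sqrt n$. Also $E_n\le n$ and $4/\sqrt\pi<2.3$. By Lemma~\ref{lem-basic}(iii), both $d(x_n,Tx_n)$ and $d(x_n,x_{n+1})$ are then at most $7M\sqrt{\Lambda/n}$, which gives \eqref{Phi0}.

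(ii) Here $B_{i+1,n}=\frac{(i+1)(i+2)}{n(n+1)}$, so $B_{i+1,n}b_i\le\frac2{n(n+1)}$ and $B_{i+1,n}\alpha_i\le\frac2{n+1}$. Use $a_n\le\frac2{n+1}$ and \eqref{sum-rho}.
\end{proof}

For comparison, \cite[Corollary 4.3]{CL} gives, for $\beta_n=1-\frac1{n+1}$ and \emph{constant} $\lambda_n\ge\frac1\Lambda$, the rate of $T$-asymptotic regularity $576\Lambda^2K^2(k+1)^2+12\Lambda K(k+1)$. The linear rate of \cite[Proposition 4.10]{CKL} for constant $\lambda_n=\lambda>0$ is also contained in Theorem~\ref{thm-bound}, up to a shift of the index. Indeed, $(x_n)$ is then the Tikhonov-Mann iteration of $T_\lambda$ with relaxation parameters $1$. All $c_i$ vanish, and the computation in (ii) gives $d(x_n,Tx_n)\le\frac{8M}{\lambda(n+1)}$.

For $\beta_n=1$ and $a_n=0$, Theorem~\ref{thm-bound} becomes $d(x_n,Tx_n)\le D/\sqrt{\pi V_{0,n}}$. In normed spaces a bound of this form was conjectured by Baillon and Bruck \cite{BB} and proved in \cite{CSV}. The constant is optimal by Bravo and Cominetti \cite{BC}, and Foglia and Colao \cite{FC} transferred the proof to CAT(0) spaces. The closest earlier estimate is \cite[Theorem 1.1]{BCP}, for inexact Mann iterations in Banach spaces, where the errors already carry the weights $2\rho(V_{i+1,n})$. What Theorem~\ref{thm-bound} adds are the factors $B_{i+1,n}$ and the sequence $(a_n)$, which lets one pay for the variation of the Tikhonov term instead of its size. This matters when $\lambda_n$ is close to $1$. The shift on $\ell^1$ is a known source of lower bounds for Mann-type iterations; see Contreras and Cominetti \cite{CC}.

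Several classical hypotheses are special cases of \eqref{criterion}. For $\lambda_n=1$, its third condition follows from Wittmann's condition (C3) \cite{Wit}, and also from Xu's condition $|\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1})$ \cite{Xu}. If $\lambda_n$ stays away from $0$ and $1$, then \eqref{criterion} reduces to (C5), in line with Suzuki's result \cite{Suz} that the Halpern iteration of an averaged mapping needs no condition on the variation of its parameters. The criterion also settles the cases between these regimes. For example, let
$$\beta_n=1-\frac{2+(-1)^n}{n+3},\qquad\lambda_n=1-\frac1{(n+1)^c},\qquad c>0.$$
Then $|\beta_{n+1}-\beta_n|\sim\frac2n$ and $w_n$ is of order $n^{-\min\{c,1\}}$, so \eqref{criterion} holds if and only if $c<1$.

We note three limits of our results. First, necessity refers to the class of all normed spaces, and is not claimed for smaller classes. Second, some extra hypothesis is needed for (v) in Theorem~\ref{thm-char}, as Proposition~\ref{prop-example} shows. Third, we do not remove (C4) from the first assertion of Theorem~\ref{thm-CL}, where (C5) is not assumed. This would be impossible, since for $\beta_n=0$ one has $d(x_{n+1},x_{n+2})=|\lambda_{n+1}-\lambda_n|\,d(u,Tu)$.

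\section{Proofs of the main theorems}\label{sec-proofs}

Let $\xi_i,\xi_i'$ ($i\in\N$) be independent random variables with values in $\{0,1\}$ and $\Prob(\xi_i=1)=\Prob(\xi_i'=1)=\lambda_i$. For $i\le j$ put
$$Y_{i,j}=\sum_{l=i}^{j-1}\xi_l,\qquad Z_{i,j}=\sum_{l=i}^{j-1}(\xi_l-\xi_l').$$
We use the convention $\sgn(0)=0$. The next lemma is, by the reflection principle, the random walk estimate of \cite[Proposition 4]{CSV}. We include a short proof.

\begin{lemma}\label{lem-walk}
For all $m\le n$, $\E\sgn(1+Z_{m,n})\le\rho(V_{m,n})$.
\end{lemma}
\begin{proof}
Write $Z=Z_{m,n}$ and $V=V_{m,n}$. The bound $1$ is trivial, so assume $V>0$. The variable $Z$ is symmetric, and its characteristic function is
$$\psi(t)=\prod_{i=m}^{n-1}\big(1-4\lambda_i(1-\lambda_i)\sin^2(t/2)\big).$$
All factors are nonnegative, so $0\le\psi(t)\le e^{-4V\sin^2(t/2)}$. By symmetry and Fourier inversion,
\begin{align*}
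\E\sgn(1+Z)&=\Prob(Z=0)+\Prob(Z=1)=\frac1\pi\int_0^\pi(1+\cos t)\psi(t)\,dt\\
&\le\frac2\pi\int_0^\pi\cos(t/2)\,e^{-4V\sin^2(t/2)}\,dt\le\frac4\pi\int_0^\infty e^{-4Vs^2}\,ds=\frac1{\sqrt{\pi V}}.\qedhere
\end{align*}
\end{proof}

Given a $\Lambda$-partition, let
$$\kappa_j=\ell_j+1-\lambda_{n_j'}.$$
This is the $\ell^1$-distance from $(\lambda_i)_{i\in I_j}$ to $(0,\dots,0,1)$.

\begin{lemma}\label{lem-blocks}
For every $\Lambda$-partition and all $j\in\N$:
\begin{enumerate}
\item $\ell_j\le2V_{n_j,n_{j+1}}$, \ $\kappa_j\le4\Lambda V_{n_j,n_{j+1}}$ \ and \ $\omega_j\le2$.
\item If $A_j\le\frac12$, then $\sum_{i\in I_j}\alpha_i\le2A_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $V=V_{n_j,n_{j+1}}$ and $\lambda=\lambda_{n_j'}$. Every term of $\ell_j$ is at most $\frac12$, so
$$\tfrac12\ell_j+\lambda(1-\lambda)\le V\le\ell_j+\tfrac14<1.$$
This gives the first and third inequalities. Moreover, $1-\lambda\le\Lambda(\ell_j+\lambda)(1-\lambda)\le\Lambda\ell_j+\Lambda\lambda(1-\lambda)$. Hence $\kappa_j\le2\Lambda\ell_j+\Lambda\lambda(1-\lambda)\le4\Lambda V$.

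(ii) We have $\sum_{i\in I_j}\alpha_i\le-\sum_{i\in I_j}\ln\beta_i=-\ln(1-A_j)\le2A_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-bound}}

The case $D=0$ is trivial, so we rescale the metric and assume $D=1$. Fix $m$. Define $f_i:\Z\to\mathbb R$ for $i\ge m$ by
\begin{equation}\label{def-f}
f_m=\sgn,\qquad f_{i+1}(s)=\beta_i\,\E f_i(s+\xi_i-\xi_i')+2c_i\sgn(s)+b_is.
\end{equation}
Since $\xi_i-\xi_i'$ is symmetric, each $f_i$ is odd. In particular $f_i(0)=0$. For $i\le j$ let
$$\Gamma_{i,j}=\sum_{l=i}^{j-1}\big(c_l+b_l\,\E Y_{l+1,j}\big)\ge0.$$
Directly from the definition,
\begin{align}
\Gamma_{i,j+1}&=\Gamma_{i,j}+c_j+\lambda_jb_{i,j}&&(i\le j),\label{Gamma1}\\
\Gamma_{i,j}+b_{i,j}&=\Gamma_{i+1,j}+b_{i+1,j}+c_i+b_i\,\E(1+Y_{i+1,j})&&(i<j).\label{Gamma2}
\end{align}
We claim that for all $j\ge i\ge m$,
\begin{align}
d(x_i,Ty_j)&\le\E f_i(1+Y_{i,j})+\Gamma_{i,j}+b_{i,j},\label{claim1}\\
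d(x_i,x_j)&\le\E f_i(Y_{i,j})+\Gamma_{i,j}.\label{claim2}
\end{align}

First fix $i$ and suppose that \eqref{claim1} holds for all $j\ge i$. We deduce \eqref{claim2} by induction on $j$. For $j=i$ both sides are $0$. If \eqref{claim2} holds for $j$, then \eqref{R1} and \eqref{Gamma1} give
\begin{align*}
d(x_i,x_{j+1})&\le(1-\lambda_j)\E f_i(Y_{i,j})+\lambda_j\E f_i(1+Y_{i,j})+\Gamma_{i,j}+\lambda_jb_{i,j}+c_j\\
&=\E f_i(Y_{i,j+1})+\Gamma_{i,j+1}.
\end{align*}

Next we prove \eqref{claim1}, for all $j\ge i$, by induction on $i$. For $i=m$ its right-hand side is at least $1=D$. Suppose that \eqref{claim1}, and hence \eqref{claim2}, holds for $i$. Let $j\ge i+1$ and $U=1+Y_{i+1,j}$. Then $U\ge1$, $U$ is independent of $(\xi_i,\xi_i')$, and
$$(1-\lambda_i)\E f_i(1+Y_{i,j})+\lambda_i\E f_i(Y_{i,j})=\E f_i(U+\xi_i-\xi_i').$$
Using \eqref{R2} and $\beta_i\le1$, and then \eqref{Gamma2} and \eqref{def-f}, we obtain
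\begin{align*}
d(x_{i+1},Ty_j)&\le\beta_i\E f_i(U+\xi_i-\xi_i')+\Gamma_{i,j}+(1-\lambda_i)b_{i,j}+c_i+\lambda_ib_{i,j}\\
&=\beta_i\E f_i(U+\xi_i-\xi_i')+2c_i+b_i\E U+\Gamma_{i+1,j}+b_{i+1,j}\\
&=\E f_{i+1}(U)+\Gamma_{i+1,j}+b_{i+1,j}.
\end{align*}
This proves the claim.

Taking $i=j=n$ in \eqref{claim1} gives $d(x_n,Ty_n)\le f_n(1)$. As $d(Ty_n,Tx_n)\le a_n$, we get $d(x_n,Tx_n)\le a_n+f_n(1)$. Finally, iterating \eqref{def-f} and using $\E Z_{i+1,n}=0$,
$$f_n(1)=B_{m,n}\E\sgn(1+Z_{m,n})+\sum_{i=m}^{n-1}B_{i+1,n}\big(2c_i\,\E\sgn(1+Z_{i+1,n})+b_i\big).$$
The theorem now follows from Lemma~\ref{lem-walk}.\qed

\subsection{Proof of Theorem~\ref{thm-rate}}

We apply Theorem~\ref{thm-bound} to a nearby iteration, in which the Tikhonov steps of each block are merged into one.

\begin{lemma}\label{lem-window}
Consider a $\Lambda$-partition. Let $\varepsilon\in(0,\frac12]$ and $r<q$ be such that $\Omega:=\Omega_{r,q}>0$ and $A_j\le\varepsilon$ for $r\le j\le q$. If $X$ is not a normed space, assume also that $\sum_{i=n_j}^{n_j'-1}\alpha_i\le\varepsilon\ell_j$ for $r\le j<q$. Then for all $n\in I_q$,
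$$\max\{d(x_n,Tx_n),d(x_n,x_{n+1})\}\le D\Big(\frac1{\sqrt{2\Omega}}+\Delta_{r,q}+5\varepsilon+16\Lambda\varepsilon\Omega\Big).$$
\end{lemma}
\begin{proof}
For $i\in I_j$, put $\tilde\beta_i=1-A_j$ if $i=n_j'$, and $\tilde\beta_i=1$ otherwise. Let $\tilde x_{n_r}=x_{n_r}$ and $\tilde x_{i+1}=T_{\lambda_i}P_{\tilde\beta_i}\tilde x_i$ for $i\ge n_r$. Fix $j$ with $r\le j<q$ and write $s=n_j$, $t=n_j'$. Then $x_{t+1}=Gx_s$ and $\tilde x_{t+1}=\tilde G\tilde x_s$, where
$$G=T_{\lambda_t}P_{\beta_t}T_{\lambda_{t-1}}P_{\beta_{t-1}}\cdots T_{\lambda_s}P_{\beta_s},\qquad\tilde G=T_{\lambda_t}P_{1-A_j}T_{\lambda_{t-1}}\cdots T_{\lambda_s}.$$
We claim that
\begin{equation}\label{merge}
d(Gx,\tilde Gx)\le2D\varepsilon\ell_j\qquad\text{for all }x\in C.
\end{equation}
All factors are nonexpansive self-mappings of $C$. So replacing a part of the composition by a mapping at uniform distance at most $\eta$ from it changes the composition by at most $\eta$.

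If $X$ is normed, replace $T_{\lambda_i}P_{B_{s,i+1}}$ by $P_{B_{s,i+1}}T_{\lambda_i}$ successively for $i=s,\dots,t-1$, using $P_{\beta_{i+1}}P_{B_{s,i+1}}=P_{B_{s,i+2}}$ after each step. This turns $G$ into $\tilde G$. By Lemma~\ref{lem-basic}(iv), step $i$ costs at most $2D\lambda_iA_j$, and \eqref{merge} follows.

In the other case, delete the factors $P_{\beta_i}$ with $s\le i<t$, at a total cost of at most $D\sum_{i=s}^{t-1}\alpha_i$. Then replace $P_{\beta_t}$ by $P_{1-A_j}$, at a cost of at most $D\beta_t(1-B_{s,t})\le D\sum_{i=s}^{t-1}\alpha_i$. The additional hypothesis gives \eqref{merge}.

By \eqref{merge}, nonexpansiveness and Lemma~\ref{lem-blocks}(i),
\begin{equation}\label{close}
d(x_{n_q},\tilde x_{n_q})\le2D\varepsilon\sum_{j=r}^{q-1}\ell_j\le4D\varepsilon\Omega.
\end{equation}

Now apply Theorem~\ref{thm-bound} to $(\tilde x_i)$ between the indices $n_r$ and $n_q$, with $a_i=A_j$ for $i\in I_j$. The corresponding $b_i$ add up to $\Delta_{r,q}$. For $i\in I_j$, the corresponding $c_i$ equals $\lambda_iA_j$ if $i<n_j'$ and $(1-\lambda_i)A_j$ if $i=n_j'$. So the $c_i$ add up to $\sum_{j=r}^{q-1}A_j\kappa_j\le4\Lambda\varepsilon\Omega$. Let $A=\sum_{j=r}^{q-1}A_j$ and $V=V_{n_r,n_q}$, so that $A+V=\Omega$. The product of the $\tilde\beta_i$ is at most $e^{-A}$, and
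$$\big(e^{-A}\rho(V)\big)^{-2}\ge(1+2A)\max\{1,\pi V\}\ge\pi V+2A\ge2\Omega.$$
Therefore
$$R(\tilde x_{n_q})\le D\Big(\varepsilon+\frac1{\sqrt{2\Omega}}+\Delta_{r,q}+8\Lambda\varepsilon\Omega\Big).$$
By \eqref{close}, $R(x_{n_q})\le R(\tilde x_{n_q})+8D\varepsilon\Omega$. Finally, let $n\in I_q$. By Lemmas~\ref{lem-basic}(ii),(iii) and \ref{lem-blocks}(ii), both $R(x_n)$ and $d(x_n,x_{n+1})$ are at most
$$R(x_{n_q})+2D\sum_{i\in I_q}\alpha_i\le R(x_{n_q})+4D\varepsilon.$$
Combining the last three estimates proves the lemma.
\end{proof}

Let now $k\in\N$, $L=K(k+1)$ and $\varepsilon=1/(704\Lambda L^3)$. If $n\ge\Phi(k)$, then $n\in I_q$ for some $q\ge\Theta(k)$. By $(D2_q)$, $\Omega_{0,q}\ge2\chi(k)+8L^2$. Since $\omega_j\le2$, it follows that $q>\chi(k)$ and $\Omega_{\chi(k),q}\ge8L^2$. Let $r<q$ be the largest index with $\Omega_{r,q}\ge8L^2$. Then $r\ge\chi(k)$ and
$$8L^2\le\Omega_{r,q}\le8L^2+2\le10L^2.$$
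By the choice of $\chi(k)$, the hypotheses of Lemma~\ref{lem-window} hold and $\Delta_{r,q}\le\varepsilon(1+\Omega_{r,q})$. Hence $d(x_n,Tx_n)$ and $d(x_n,x_{n+1})$ are at most
$$2K\Big(\frac1{4L}+\varepsilon\big(6+170\Lambda L^2\big)\Big)\le2K\Big(\frac1{4L}+\frac{176\Lambda L^2}{704\Lambda L^3}\Big)=\frac1{k+1},$$
as required.\qed

\subsection{Proof of Theorem~\ref{thm-char}}

The implications (v)$\Rightarrow$(i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are clear, and (iv)$\Rightarrow$(i) follows from Theorem~\ref{thm-rate}. Under (C6) there is a partition into singletons, while if $\alpha_n=o(\lambda_n)$, every partition satisfies $(D4_q)$ for large enough $\gamma$. In both cases Theorem~\ref{thm-rate} gives (iii)$\Rightarrow$(v).

It remains to prove (ii)$\Rightarrow$(iii). In the situation of (ii), $x_n$ and $u_n$ are probability vectors supported in $\{0,\dots,n\}$. Let $\|\cdot\|$ be the norm of $\ell^1(\Z)$ and $\tau_n=\|x_n-Sx_n\|$, so that $\tau_n\to0$. By telescoping, every coordinate $x_n(s)$ is at most $\tau_n$.

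\medskip\noindent\emph{Step 1: $\sum\lambda_n=\infty$.} Otherwise choose $m$ with $\sum_{n\ge m}\lambda_n\le\frac12$, and let $\mu_n=\sum_{s=0}^mx_n(s)$. Then $\mu_m=1$ and
$$\mu_{n+1}\ge(1-\lambda_n)(\alpha_n+\beta_n\mu_n)\ge\mu_n-\lambda_n.$$
Thus $\frac12\le\mu_n\le(m+1)\tau_n$ for all $n\ge m$, a contradiction.

\medskip For the remaining steps we fix an arbitrary $\Lambda$-partition.

\medskip\noindent\emph{Step 2: (D1) holds.} We have $u_i(0)\ge\alpha_i$ and $u_{i+1}(0)\ge(1-\lambda_i)(\alpha_{i+1}+\beta_{i+1}u_i(0))$. By induction, for $i\in I_j$,
$$u_i(0)\ge(1-B_{n_j,i+1})\prod_{l=n_j}^{i-1}(1-\lambda_l).$$
For $i=n_j'$ this gives $u_{n_j'}(0)\ge A_j(1-\ell_j)\ge\frac12A_j$. On the other hand, $u_{n_j'}(0)\le x_{n_{j+1}}(0)+x_{n_{j+1}}(1)\le2\tau_{n_{j+1}}$. Hence $A_j\to0$. Since $\alpha_i\le A_j$ for $i\in I_j$, also $\alpha_n\to0$.

\medskip\noindent\emph{Step 3: an estimate over one block.} Suppose that $g,z_i,z_i'\in\ell^1(\Z)$ satisfy
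$$z_i'=\alpha_ig+\beta_iz_i,\qquad z_{i+1}=(1-\lambda_i)z_i'+\lambda_iSz_i',\qquad\|z_i'\|\le\eta\qquad(i\in I_j).$$
Then $\|z_{i+1}-z_i'\|\le2\lambda_i\eta$. Using this for $n_j\le i<n_j'$, we get
$$\|z_{n_j'}'-(1-A_j)z_{n_j}-A_jg\|\le2\ell_j\eta.$$
Moreover, $\|S^{-1}z_{n_{j+1}}-z_{n_j'}'\|\le2(1-\lambda_{n_j'})\eta$. Therefore
\begin{equation}\label{one-block}
\|S^{-1}z_{n_{j+1}}-(1-A_j)z_{n_j}-A_jg\|\le2\kappa_j\eta.
\end{equation}

\medskip\noindent\emph{Step 4: (D2) holds.} Apply \eqref{one-block} with $z_i=x_i$, $z_i'=u_i$, $g=e_0$ and $\eta=1$. By Lemma~\ref{lem-blocks}(i),
$$\|S^{-j-1}x_{n_{j+1}}-S^{-j}x_{n_j}\|\le2A_j+2\kappa_j\le8\Lambda\omega_j.$$
If $\sum\omega_j$ were finite, $(S^{-j}x_{n_j})$ would converge to some $x$ with $\|x\|=1$ and $\|x-Sx\|=\lim_j\tau_{n_j}=0$. This contradicts $Fix(S)=\{0\}$.

\medskip\noindent\emph{Step 5: (D3) holds.} Now take $z_i=x_i-Sx_i$, $z_i'=u_i-Su_i$ and $g=e_0-e_1$. For $i\ge n_r$, both $\|z_i\|$ and $\|z_i'\|$ are bounded by $\eta_r=\sup_{l\ge n_r}(\tau_l+2\alpha_l)$, and $\eta_r\to0$ by Step 2. For $j\ge r$, \eqref{one-block} gives
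$$\|S^{-j-1}z_{n_{j+1}}-S^{-j}z_{n_j}-A_j(e_{-j}-e_{1-j})\|\le(A_j+2\kappa_j)\eta_r\le8\Lambda\omega_j\eta_r.$$
Summing over $r\le j\le q$, we obtain
$$\Big\|\sum_{j=r}^qA_j(e_{-j}-e_{1-j})\Big\|\le2\eta_r+8\Lambda\eta_r(\Omega_{r,q}+2).$$
For $r\le j<q$, the coordinate with index $-j$ of the vector on the left is $A_j-A_{j+1}$. Hence $\Delta_{r,q}\le18\Lambda\eta_r(1+\Omega_{r,q})$ for all $q\ge r$, which proves (D3).\qed

\section{Sharpness of the results}

We first show that quadratic rates are optimal for arbitrary relaxation parameters in $[\frac12,1]$, even in the Euclidean plane. In particular, the linear rates of \cite{CKL} do not extend to this setting. Plane rotations were used for lower bounds on the Halpern iteration in \cite{CC}.

\begin{proposition}\label{prop-lower}
Let $(\beta_j)$ be any sequence in $[0,1]$ and let $n\ge1$. There are a sequence $(\lambda_j)$ in $\{\frac12,1\}$ and a rotation $T$ of $\mathbb C$ about $0$ such that, for $u=x_0=1$,
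$$|x_n-Tx_n|\ge\frac1{14\sqrt n}.$$
\end{proposition}
\begin{proof}
Let $L=\lceil4\sqrt n\,\rceil$, $\vartheta=\pi/L$ and $Tz=e^{\mathrm i\vartheta}z$. Then $T_{1/2}z=\cos(\vartheta/2)e^{\mathrm i\vartheta/2}z$. Let $(\mu_l)$ be the sequence of period $3L$ with $\mu_l=\frac12$ for $0\le l<2L$ and $\mu_l=1$ for $2L\le l<3L$. Put $\zeta_l=\exp(-\mathrm i\vartheta\sum_{s<l}\mu_s)$. Since $2L\vartheta=2\pi$, $(\zeta_l)$ also has period $3L$, and
$$\Big|\sum_{l=0}^{3L-1}\zeta_l\Big|=\Big|\frac2{1-e^{-\mathrm i\vartheta/2}}-\frac2{1-e^{-\mathrm i\vartheta}}\Big|=\frac1{\sin(\vartheta/2)}\ge\frac{2L}\pi.$$
Let $p_0=B_{1,n}$ and $p_l=\alpha_lB_{l+1,n}$ for $1\le l<n$. These numbers are nonnegative and add up to $1$. Averaging over $0\le r<3L$, we find $r$ with $|\sum_{l<n}p_l\zeta_{l+r}|\ge\frac2{3\pi}$.

Take $\lambda_j=\mu_{j+r}$. Unfolding \eqref{TM} gives
$$x_n=\sum_{l<n}p_l\,T_{\lambda_{n-1}}\cdots T_{\lambda_l}1=\zeta_{n+r}^{-1}\sum_{l<n}p_l\,t_l\,\zeta_{l+r},$$
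where $1\ge t_l\ge\cos^n(\vartheta/2)\ge1-n\vartheta^2/8\ge1-\pi^2/128$. Hence $|x_n|\ge\frac2{3\pi}-\frac{\pi^2}{128}>\frac18$. As $4\le L\le5\sqrt n$, we have $|1-e^{\mathrm i\vartheta}|=2\sin\frac\pi{2L}\ge\frac3L\ge\frac3{5\sqrt n}$. So $|x_n-Tx_n|\ge\frac3{40\sqrt n}\ge\frac1{14\sqrt n}$.
\end{proof}

Next we show that (i) and (v) of Theorem~\ref{thm-char} are not equivalent for all parameters. The method of constructing $W$ by extending a partially defined barycenter map is taken from Basso \cite{Bas}.

\begin{proposition}\label{prop-example}
There are sequences $(\lambda_n)$, $(\beta_n)$ satisfying Theorem~\ref{thm-char}(iv), a compact $W$-hyperbolic space $X$, a nonexpansive mapping $T:X\to X$ with a fixed point, and $u,x_0\in X$ such that $(x_n)$ is not $T$-asymptotically regular.
\end{proposition}
\begin{proof}
Let $h=\frac1{10}$, let $X=[0,1]\times[-h,h]$ carry the maximum metric, and let $u=(0,0)$. We write $x=(x',x'')$. Let $\mathcal P$ be the set of finitely supported probability measures on $X$, with the metric
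$$d_1(\mu,\nu)=\sup\Big\{\int f\,d\mu-\int f\,d\nu\ \Big|\ f:X\to\mathbb R\text{ nonexpansive}\Big\}.$$
If $b:\mathcal P\to X$ is nonexpansive and $b(\delta_x)=x$ for all $x$, then $W(x,y,\lambda)=b((1-\lambda)\delta_x+\lambda\delta_y)$ makes $X$ a $W$-hyperbolic space. Indeed, (W1), (W3), (W4) and the inequality $\le$ in (W2) are immediate. Equality in (W2) then follows from the triangle inequality, since $W(x,y,0)=x$ and $W(x,y,1)=y$.

Let $\phi(t)=h\inf_{i\ge1}|t-4^{-i}|$, which is $h$-Lipschitz with $\phi(0)=0$. Consider the measures $\mu_{t,x}=t\delta_u+(1-t)\delta_x$, where either $t=0$, or $0<t\le\frac12$ and $x'\ge\frac34$. Each of them determines $(t,x)$, so we can define
$$g(\mu_{t,x})=(1-t)x''+\phi(t)\in[-h,h].$$
We check that $g$ is nonexpansive. For two such measures $\mu_{t,x}$, $\mu_{s,y}$ with $t\ge s$,
\begin{align*}
|g(\mu_{t,x})-g(\mu_{s,y})|&\le(1-t)|x''-y''|+2h(t-s),\\
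d_1(\mu_{t,x},\mu_{s,y})&\ge(1-t)d(x,y)+(t-s)d(u,y),
\end{align*}
where we used $f=d(\cdot,y)$ in the second line. This suffices if $t=s$ or $y'\ge2h$. Otherwise $x'\ge\frac34$ and $y'<2h$, so $d(x,y)\ge4h\ge|x''-y''|+2h$, and we conclude from $1-t\ge t-s$.

By McShane's extension theorem and truncation, $g$ extends to a nonexpansive mapping $\mathcal P\to[-h,h]$. Define $W$ from $b(\mu)=(\int x'\,d\mu(x),g(\mu))$. Then
$$P_{1-t}x=\big((1-t)x',(1-t)x''+\phi(t)\big)\qquad\text{for }t\le\tfrac12,\ x'\ge\tfrac34.$$
Let $Tx=(1,-x'')$ and $x_0=(1,0)\in Fix(T)$. For $s=4^{-i}$, $i\ge1$, consider the cycle of three steps whose parameters $(\beta,\lambda)$ are
$$\big((1-s)^2,1\big),\qquad(1-s,0),\qquad(1-s,1).$$
Since $\phi(s)=0$ and $\phi(2s-s^2)=hs(1-s)$, the cycle maps $(1,z)$ to
$$\big(1,\ (1-s)^4z+hs(1-s)^3\big).$$
This is a contraction in $z$, whose fixed point is at least $h(1-s)^3/4>h/10$. For $i=1,2,\dots$ in turn, repeat the cycle at least $4^i$ times and until $z\ge h/10$. For the resulting parameters, $d(x_n,Tx_n)\ge h/5$ infinitely often.

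Finally, split each cycle into two blocks, the first step and the other two. This is a $1$-partition, and $A_j=2s-s^2$ for both blocks. Thus $(A_j)$ is nonincreasing, tends to $0$ and has divergent sum, so (D1)--(D3) hold.
\end{proof}

\section{Tikhonov versions of two splitting algorithms}

Let $H$ be a Hilbert space and $F,G$ be maximally monotone operators on $H$ such that $F+G$ has a zero. For $c>0$ write $J_{cF}=(\mathrm{Id}+cF)^{-1}$, and let $u_n=(1-\beta_n)u+\beta_nx_n$. We use two facts from \cite[Section 6]{CL}, which builds on \cite{BCM}.

The \emph{Tikhonov-Douglas-Rachford algorithm}
$$x_{n+1}=u_n+\lambda_n\big(J_{cF}(2J_{cG}u_n-u_n)-J_{cG}u_n\big),\qquad\lambda_n\in[0,2],$$
is the iteration \eqref{TM} for $U=(2J_{cF}-\mathrm{Id})(2J_{cG}-\mathrm{Id})$ with parameters $(\beta_n)$ and $(\nu\lambda_n)$, where $\nu=\frac12$.

If $G:H\to H$ is $b$-cocoercive, $c\le2b$ and $\nu=\frac{2b}{4b-c}$, then the \emph{Tikhonov-forward-backward algorithm}
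$$x_{n+1}=(1-\lambda_n)u_n+\lambda_nJ_{cF}(u_n-cGu_n),\qquad\lambda_n\in[0,1/\nu],$$
is the iteration \eqref{TM} with parameters $(\beta_n)$ and $(\nu\lambda_n)$ for the mapping $U$ defined by $J_{cF}(\mathrm{Id}-cG)=(1-\nu)\mathrm{Id}+\nu U$.

In both cases $U$ is nonexpansive and has a fixed point $p$.

\begin{proposition}
Consider either algorithm, and let $K\in\N^*$ satisfy $K\ge\max\{\|x_0-p\|,\|u-p\|\}$. Let $\Lambda\in\N^*$ and let $(\lambda_n)$ be any sequence in $[\frac1{\nu\Lambda},\frac1\nu]$.
\begin{enumerate}
\item If $(\beta_n)$ is as in Corollary~\ref{cor-noC4}, then $(x_n)$ is asymptotically regular and $U$-asymptotically regular with the rate $\Phi$ given there, for $N_\Lambda=0$.
\item If $\beta_n=1-\frac1{n+1}$, the same holds with the quadratic rate \eqref{Phi0}.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Corollaries~\ref{cor-noC4} and \ref{cor-quadratic} to $U$ and the sequence $(\nu\lambda_n)$, which lies in $[\frac1\Lambda,1]$.
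\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51--81.

\bibitem{Bas} G. Basso, Extending and improving conical bicombings, arXiv:2005.13941.

\bibitem{BCM} R.I. Bo\c t, E.R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw. 34 (2019), 489--514.

\bibitem{BC} M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018), 163--188.

\bibitem{BCP} M. Bravo, R. Cominetti, M. Pavez-Sign\'e, Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces, Math. Program. 175 (2019), 241--262; arXiv:1705.09340.

\bibitem{Che} H. Cheval, Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings, arXiv:2304.11366.

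\bibitem{CKL} H. Cheval, U. Kohlenbach, L. Leu\c stean, On modified Halpern and Tikhonov-Mann iterations, J. Optim. Theory Appl. 197 (2023), 233--251; arXiv:2203.11003.

\bibitem{CL} H. Cheval, L. Leu\c stean, Quadratic rates of asymptotic regularity for the Tikhonov-Mann iteration, Optim. Methods Softw. 37 (2022), 2225--2240; arXiv:2107.07176.

\bibitem{CSV} R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

\bibitem{CC} J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023), 343--374.

\bibitem{DP} B. Dinis, P. Pinto, On the convergence of algorithms with Tikhonov regularization terms, Optim. Lett. 15 (2021), 1263--1276.

\bibitem{DL} N. Dumitru, L. Leu\c stean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105.

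\bibitem{FC} K.R. Foglia, V. Colao, On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization, arXiv:2510.25363.

\bibitem{Koh} U. Kohlenbach, Some logical metatheorems with applications in functional analysis, Trans. Amer. Math. Soc. 357 (2005), 89--128.

\bibitem{LP} L. Leu\c stean, P. Pinto, Rates of asymptotic regularity for the alternating Halpern-Mann iteration, arXiv:2206.02226.

\bibitem{SS} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{Suz} T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, Proc. Amer. Math. Soc. 135 (2007), 99--106.

\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486--491.

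\bibitem{Xu} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240--256.

\bibitem{YZL} Y. Yao, H. Zhou, Y.-C. Liou, Strong convergence of a modified Krasnoselski-Mann iterative algorithm for non-expansive mappings, J. Appl. Math. Comput. 29 (2009), 383--389.

\end{thebibliography}

\end{document}
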